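\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of the Restricted Isometry Property of
Centered Self Khatri-Rao Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Fengler and Jung:
the centered self Khatri-Rao (KR) product of an $n\times N$ matrix with
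iid sub-Gaussian entries, or with iid spherical columns, has the
Restricted Isometry Property (RIP) of order
$s\lesssim n^2/\log^2(eN/n^2)$, except with probability exponentially
small in $n$. The original proof rests on a chaining theorem of Adamczak
et al. We replace that theorem by an elementary inequality on deleting
one row and column of a symmetric matrix, together with one union bound.
The admissible sparsity has a better dependence on the sub-Gaussian
norm than in the original. We also show that, for iid entries, the
constant in the exponent cannot be universal, as originally stated, and
we obtain its correct order.
\end{abstract}

\section{Introduction}
Covariance matching asks for the coefficients of a linear combination of
known rank-one matrices $\av_1\av_1^\tp,\dots,\av_N\av_N^\tp$, where
$\av_i\in\RR^n$. When few coefficients are nonzero, as in activity
detection \cite{HJC}, this is a compressed sensing problem. Stable
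recovery is then guaranteed if the measurement matrix $\Phi$ has small
RIP constants \cite{FR},
\[
 \delta_s=\delta_s(\Phi):=\max_{|S|=s}\|\Phi_S^\tp\Phi_S-\Id_s\|.
\]
Here $\Phi_S$ consists of the columns indexed by $S$, and $\|\cdot\|$ is
the operator norm. In particular, $\delta_1\le\delta_s$ is the largest
deviation of a squared column norm from one.

Let $n\ge2$ and let the columns $\av_i$ of $\Am\in\RR^{n\times N}$ be
independent copies of a vector $\av=(a_1,\dots,a_n)$ with
$\EE\,\av\av^\tp=\Id_n$. The centered self KR product
$\cA\in\RR^{n^2\times N}$ of $\Am$ has the columns\footnote{In
\cite[eq.~(4)]{FJ} the factor is printed as $\kappa$. The normalization
$\EE\|\cA_i\|_2^2=n^2$ imposed there, and the computation of the column
norms there, correspond to $\sqrt\kappa$.}
\begin{equation}\label{eq:kr}
 \cA_i:=\sqrt\kappa\,\vect(\av_i\av_i^\tp-\Id_n),
\end{equation}
where $\vect$ lists the entries of a matrix and $\kappa$ is chosen so
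that $\EE\|\cA_i\|_2^2=n^2$.

For the non-centered product, Khanna and Murthy \cite{KM} obtained the
RIP when $s\lesssim n/\log N$. Fengler and Jung \cite{FJ} showed that
$\cA/n$ has the RIP up to $s\approx n^2/\log^2(eN/n^2)$. They check that
a single column is sub-exponential and has a concentrated norm. The hard
step, uniformity over all sparse vectors, is then supplied by a theorem
of Adamczak, Litvak, Pajor and Tomczak-Jaegermann
\cite[Theorem~3.3]{ALPT}. Its proof, by a method going back to Bourgain
\cite{Bou}, decouples the columns into two groups, cuts a sparse vector
into blocks according to the size of its coordinates, and approximates
each block in its own net. Later arguments \cite{MP,GLPT,Tik,BM}, which
also allow heavier tails, bound a decoupled bilinear form by order
statistics and iterate over a sequence of scales.

The proof below needs no decoupling of columns, no decomposition of
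vectors and no order statistics. Deleting a suitable index from a
$k\times k$ symmetric matrix with zero diagonal lowers its norm by an
amount controlled by its $\ell_2\to\ell_1$ norm (Lemma~\ref{lem:delete}).
For the off-diagonal part of a Gram matrix, the latter norm is bounded
directly from the definition of a sub-exponential vector
(Theorem~\ref{thm:general}). These two steps replace \cite{ALPT}
entirely. The main results of \cite{FJ} follow as
Theorems~\ref{thm:main} and~\ref{thm:sphere}.
Remark~\ref{rem:compare} compares the statements and explains a
necessary correction to the constants in \cite{FJ}.

Deleting the smallest coordinate of an extremal eigenvector is a device
from spectral graph theory, see Nikiforov \cite{Nik}; we know of no
earlier use of it for the RIP. Separating the diagonal of the Gram matrix,
and bounding the rest in terms of the unknown norm of the submatrices,
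are taken from \cite{Bou,ALPT}. The two single-column estimates are
known \cite{RV,JLPY}, and we include short proofs of both.

To compute $\kappa$, put $z:=\|\av\|_2^2/n-1$. The Frobenius norm
satisfies
\begin{equation}\label{eq:norm}
\begin{split}
 \|\av\av^\tp-\Id_n\|_F^2&=\|\av\|_2^4-2\|\av\|_2^2+n\\
 &=n^2z^2+n(n-1)(1+2z).
\end{split}
\end{equation}

\begin{example}[iid entries]\label{ex:iid}
Let the $a_j$ be independent copies of a centered variable $a$ with
$\EE a^2=1$, and let $\mu:=\EE a^4\ge1$. Then $\EE z=0$ and
$\EE z^2=(\mu-1)/n$, so $\kappa=n/(n-2+\mu)\le2$.
\end{example}

\begin{example}[Spherical columns]\label{ex:sphere}
If $\av$ is uniform on the sphere of radius $\sqrt n$, then $z=0$.
Hence $\kappa=n/(n-1)\le2$ and $\delta_1(\cA/n)=0$.
\end{example}

\section{RIP of the Centered KR Product}
The letters $c,C$ denote positive absolute constants that may change
from place to place. For $\alpha\in\{1,2\}$, a random variable $\xi$ and
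a random vector $X$, let
\begin{align*}
 \|\xi\|_{\psi_\alpha}&:=\inf\{K>0:\EE\exp(|\xi/K|^\alpha)\le2\},\\
 \|X\|_{\psi_\alpha}&:=\sup_{\|v\|_2\le1}
   \|\langle X,v\rangle\|_{\psi_\alpha}.
\end{align*}
We use three textbook facts \cite[Sections~2.5--2.7 and~4.2]{Ver}. The
unit sphere of $\RR^k$ has a $1/2$-net with at most $5^k$ points. Up to
absolute constants,
\begin{equation}\label{eq:moments}
 \|\xi\|_{\psi_\alpha}\asymp\sup_{p\ge2}p^{-1/\alpha}\|\xi\|_{L^p}.
\end{equation}
Finally, for independent centered $\xi_j$, multiplying moment generating
functions gives
\begin{equation}\label{eq:sums}
 \Big\|\sum_j\xi_j\Big\|_{\psi_\alpha}^2
 \le C\sum_j\|\xi_j\|_{\psi_\alpha}^2.
\end{equation}

\subsection{RIP for Independent Sub-exponential Columns}
For a matrix $H$ write $\|H\|_{2\to1}:=\max_{\|x\|_2=1}\|Hx\|_1$.

\begin{lemma}[Deleting one index]\label{lem:delete}
Every real symmetric $k\times k$ matrix $H$ with zero diagonal, $k\ge2$,
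has a principal submatrix $H'$ of order $k-1$ such that
\[
 \|H\|^2\le\|H'\|^2+\Big(\frac2k\|H\|_{2\to1}\Big)^2.
\]
\end{lemma}
\begin{proof}
Take a unit vector $x$ with $Hx=\lambda x$ and $|\lambda|=\|H\|$, and
delete an index $j$ for which $|x_j|$ is smallest. The vector
$y=x-x_je_j$ has norm at most one, and $H_{jj}=0$ gives
$y^\tp Hy=\lambda(1-2x_j^2)$. Hence
\[
 \|H'\|^2\ge\lambda^2(1-2x_j^2)^2\ge\lambda^2-4(\lambda x_j)^2.
\]
By the choice of $j$, we have
$k|\lambda x_j|\le\|\lambda x\|_1=\|Hx\|_1\le\|H\|_{2\to1}$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\Phi$ have independent columns $X_1,\dots,X_N$ with
$\|X_i\|_{\psi_1}\le\psi$. Let $1\le s\le N$ and $u>0$. With probability
at least $1-e^{-u}$,
\[
 \delta_s\le\delta_1+8\psi\sqrt{1+\delta_s}\,
 \Big(6\sqrt s\log\frac{eN}s+u\Big).
\]
\end{theorem}
\begin{proof}
Let $H_S$ be $\Phi_S^\tp\Phi_S$ with its diagonal set to zero, so that
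$\delta_s\le\delta_1+\max_{|S|=s}\|H_S\|$. Put $M:=\sqrt{1+\delta_s}$.

\emph{One vector.} Fix a set $S$ of size $k\le s$ and a unit vector
$x\in\RR^S$. With all indices ranging over $S$, let
\[
 v_j^-:=\sum_{i<j}x_iX_i,\qquad v_j^+:=\sum_{i>j}x_iX_i,
\]
and, with the convention $0/0=0$,
\[
 Z^\pm:=\sum_j\frac{|\langle X_j,v_j^\pm\rangle|}{\|v_j^\pm\|_2}.
\]
We have $(H_Sx)_j=\langle X_j,v_j^-+v_j^+\rangle$, and
$\|v_j^\pm\|_2\le M$ by the definition of $\delta_s$. Therefore, for
every realization,
\begin{equation}\label{eq:l1}
 \|H_Sx\|_1\le M(Z^-+Z^+).
\end{equation}
Given $(X_i)_{i<j}$, the vector $v_j^-$ and the earlier terms of $Z^-$
are fixed, and the $j$th term has $\psi_1$-norm at most $\psi$.
Integrating out the columns from last to first thus gives
$\EE e^{Z^-/\psi}\le2^k$. The opposite order gives
$\EE e^{Z^+/\psi}\le2^k$.

\emph{Union bound.} For every $S$ of size $k\in\{2,\dots,s\}$, fix a
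$1/2$-net of the unit sphere of $\RR^S$ with at most $5^k$ points. Let
\[
 t_k:=\log\frac{20eN}k+\frac uk.
\]
By Markov's inequality and $\binom Nk\le(eN/k)^k$, the probability that
$Z^\pm>\psi kt_k$ for some $S$, some net point and some sign is at most
\[
 \sum_{k=2}^s2\binom Nk5^k2^ke^{-kt_k}
 \le e^{-u}\sum_{k\ge2}2^{1-k}=e^{-u}.
\]
Suppose this does not happen. The norm $\|H_S\|_{2\to1}$ is at most the
maximum of $\|H_Sx\|_1$ over the net plus $\frac12\|H_S\|_{2\to1}$. So
\eqref{eq:l1} yields $\|H_S\|_{2\to1}\le4\psi Mkt_k$ for all these $S$.

\emph{Deletion.} Start from any $S$ of size $s$ and apply
Lemma~\ref{lem:delete} until the $1\times1$ zero matrix remains. This
gives
\[
 \|H_S\|\le8\psi M\Big(\sum_{k=2}^st_k^2\Big)^{1/2}.
\]
Write $t_k=\log(20eN/s)+\log(s/k)+u/k$. Since
$\sum_{k\le s}\log^2(s/k)\le\int_0^s\log^2(s/t)\,dt=2s$ and
$\sum_{k\ge2}k^{-2}\le1$, the triangle inequality bounds the last factor
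by
\[
 \sqrt s\log\frac{20eN}s+\sqrt{2s}+u\le6\sqrt s\log\frac{eN}s+u.
 \qedhere
\]
\end{proof}

From now on $\delta>0$ is the desired accuracy, and
\[
 \varepsilon:=\delta/\sqrt{1+\delta}.
\]
In the usual range $\delta\le1$ we have
$\delta/\sqrt2\le\varepsilon\le\delta$.

\begin{corollary}\label{cor:rip}
Let $\Phi$ be as in Theorem~\ref{thm:general}, and let $0<r\le N$ satisfy
$210\psi\sqrt r\le\varepsilon$. If $1\le s\le r/\log^2(eN/r)$, then
\[
 \PP(\delta_s\ge\delta)\le e^{-\sqrt r}+\PP(\delta_1>\delta/2).
\]
\end{corollary}
\begin{proof}
Since $\log y\le\sqrt y$,
\[
 \sqrt s\log\frac{eN}s=\sqrt s\log\frac{eN}r+\sqrt s\log\frac rs
 \le2\sqrt r.
\]
With $u=\sqrt r$, the event of Theorem~\ref{thm:general} therefore
implies $\delta_s\le\delta_1+104\psi\sqrt r\sqrt{1+\delta_s}$. If also
$\delta_1\le\delta/2$ and $\delta_s\ge\delta$, then
$\varepsilon\le\delta_s/\sqrt{1+\delta_s}\le208\psi\sqrt r$, a
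contradiction.
\end{proof}

\subsection{The Case of Sub-Gaussian iid Entries}
In this subsection $\av$ is as in Example~\ref{ex:iid}, with
$\|a\|_{\psi_2}\le B$. Note that $\EE a^2=1$ forces $B\ge1$. Only
estimates for a single column remain. The first is a weak form of the
Hanson-Wright inequality \cite{RV}, see also \cite[Theorem~3]{FJ}. The
standard moment argument suffices for it.

\begin{theorem}\label{thm:psi}
For every $n\times n$ matrix $Y$ with $\|Y\|_F\le1$,
\[
 \|\av^\tp Y\av-\tr Y\|_{\psi_1}\le CB^2.
\]
Consequently $\|\cA_i\|_{\psi_1}\le CB^2$.
\end{theorem}
\begin{proof}
The diagonal part $\sum_jY_{jj}(a_j^2-1)$ has $\psi_1$-norm at most
$CB^2$ by \eqref{eq:sums}. The off-diagonal part is four times the
average, over all $T\subseteq\{1,\dots,n\}$, of
\[
 Q_T:=\sum_{j\in T}a_jb_j,\qquad b_j:=\sum_{k\notin T}Y_{jk}a_k.
\]
Apply \eqref{eq:moments} and \eqref{eq:sums} with $\alpha=2$, first to
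$Q_T$ given $(a_k)_{k\notin T}$ and then to each $b_j$. For $p\ge2$,
\begin{align*}
 \|Q_T\|_{L^p}^2&\le CpB^2\Big\|\sum_{j\in T}b_j^2\Big\|_{L^{p/2}}\\
 &\le CpB^2\sum_{j\in T}\|b_j\|_{L^p}^2\le(CpB^2)^2.
\end{align*}
Now \eqref{eq:moments} with $\alpha=1$ gives the first claim. The second
follows from $\kappa\le2$ and
$\langle\cA_i,\vect Y\rangle=\sqrt\kappa\,(\av_i^\tp Y\av_i-\tr Y)$.
\end{proof}

The second estimate is Bernstein's inequality for $\|\av\|_2^2$. We use
it with the sharp dependence on $B$ found by Jeong, Li, Plan and
Y{\i}lmaz \cite{JLPY}. Put
\[
 L:=2B^2\log(eB^2),\qquad
 \gamma:=\frac{\min(\varepsilon,\varepsilon^2)}{800L}.
\]

\begin{theorem}\label{thm:diag}
$\PP\big(\delta_1(\cA/n)>\delta/2\big)\le2Ne^{-\gamma n}$.
\end{theorem}
\begin{proof}
From $y\le e^{y/2}$ we get $\EE a^2e^{a^2/(2B^2)}\le2B^2$. Jensen's
inequality for the probability measure $a^2\,d\PP$ then gives
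\[
 \EE a^2e^{a^2/L}\le(2B^2)^{1/\log(eB^2)}\le e.
\]
Using $y\le e^{y/2}$ again, $\mu\le\EE a^4e^{a^2/(2L)}\le eL$. By
Taylor's formula, $\EE e^{\lambda a^2}\le e^{\lambda+2L\lambda^2}$ for
$|\lambda|\le1/(2L)$. Chernoff's bound with
$\lambda=\pm\min(t,1)/(4L)$ yields
\[
 \PP(|z|>t)\le2\exp\big(-n\min(t,t^2)/(8L)\big).
\]
Thus, except with probability $2Ne^{-\gamma n}$, every column has
$|z|\le\varepsilon/10$.

Note that $\max(\varepsilon,\varepsilon^2)\le\delta$. We may assume
$n\delta\ge4eL$, since otherwise $2e^{-\gamma n}>1$. Then \eqref{eq:norm}
shows that a column with $|z|\le\varepsilon/10$ satisfies
\begin{align*}
 \Big|\frac{\|\cA_i\|_2^2}{n^2}-1\Big|
 &=\frac{|nz^2+2(n-1)z-(\mu-1)|}{n-2+\mu}\\
 &\le2z^2+2|z|+\frac\mu n\\
 &\le\frac\delta{50}+\frac\delta5+\frac\delta4<\frac\delta2.\qedhere
\end{align*}
\end{proof}

We arrive at the main theorem.

\begin{theorem}\label{thm:main}
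Let $n\ge2$ and $N\ge n^2$. Let $\Am\in\RR^{n\times N}$ have iid entries
with mean zero, variance one and $\psi_2$-norm at most $B$, and let $\cA$
be given by \eqref{eq:kr}. For $\delta>0$ put
$\rho:=\min(1,c\varepsilon/B^2)$, where $c$ is a small absolute constant.
If
\begin{equation}\label{eq:range}
 1\le s\le\frac{\rho^2n^2}{\log^2\big(eN/(\rho^2n^2)\big)},
\end{equation}
then
\[
 \PP\big(\delta_s(\cA/n)\ge\delta\big)\le e^{-\rho n}+2Ne^{-\gamma n}.
\]
In particular, if $n\ge(2/\gamma)\log N$, then $\delta_s(\cA/n)<\delta$
with probability at least $1-3\exp(-\min(\rho,\gamma/2)\,n)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:psi}, Corollary~\ref{cor:rip} applies to $\Phi=\cA/n$
with $\psi=CB^2/n$ and $r=\rho^2n^2\le N$. Theorem~\ref{thm:diag} bounds
the term involving $\delta_1$.
\end{proof}

\begin{remark}[Comparison with the original statement]
\label{rem:compare}
Theorem~5 of \cite{FJ} has the range \eqref{eq:range} with $\rho$
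replaced by a quantity of order $\min(1,\delta/B^4)$. The right side of
\eqref{eq:range} increases with $\rho$, and
$\varepsilon\ge\min(\delta,\sqrt\delta)/\sqrt2$ gives
$\rho\ge\min(1,c^2\delta/(2B^4))$. So that range is covered for every
$\delta>0$. For $\delta\le1$ the factor $\rho^2$ improves from
$\delta^2/B^8$ to $\delta^2/B^4$.

The failure probability in \cite{FJ} is $C\exp(-c_0n/B^2)$, under the
conditions $n\ge c_1\log N$ and $n\ge1+c_2B^2(6/\delta-1)$.
Theorem~\ref{thm:main} gives this bound under the first condition alone,
with $c_0$ and $c_1$ depending on $\delta$ and $B$. In \cite{FJ} the
constants are called universal, but read in that way the statement is
false. (The passage from (42) to (43) there drops the quadratic regime
of Bernstein's inequality.)

To see this, fix $p,\delta\in(0,1/2]$ and use the scaled Bernoulli
example of \cite{JLPY}: $a$ is symmetric, $a^2=1/p$ with probability $p$,
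and $a=0$ otherwise. We may take $B^{-2}=p\log(1+1/p)$, and then
$pL\le4$. Let $N=n^2$ and $s=1$, so that all hypotheses hold for large
$n$. By \eqref{eq:norm}, for large $n$ a column with $z\le-\delta$
forces $\delta_1\ge\delta$. By Cram\'er's theorem,
$\PP(z\le-\delta)=e^{-(D+o(1))n}$, where $D$ is the relative entropy of
Bernoulli$((1-\delta)p)$ with respect to Bernoulli$(p)$. Bounding $D$ by
the $\chi^2$-divergence gives $D\le\delta^2p/(1-p)\le8\delta^2/L$. Hence
\[
 \PP\big(\delta_s(\cA/n)\ge\delta\big)\ge\exp(-9\delta^2n/L)
\]
for large $n$. So $c_0$ must depend on both $\delta$ and $B$, and the
rate $\min(\rho,\gamma/2)\asymp\delta^2/L$ of Theorem~\ref{thm:main} is
in general optimal up to an absolute constant.
\end{remark}

\subsection{The Case of Spherical Columns}
Here the term involving $\delta_1$ vanishes, and the $\psi_1$ estimate
is inherited from the Gaussian case.

\begin{theorem}\label{thm:sphere}
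Let $n\ge2$ and $N\ge n^2$, and let the $\av_i$ be independent and
uniform on the sphere of radius $\sqrt n$. For $\delta>0$ put
$\rho:=\min(1,c\varepsilon)$. If $s$ satisfies \eqref{eq:range}, then
$\delta_s(\cA/n)<\delta$ with probability at least $1-e^{-\rho n}$.
\end{theorem}
\begin{proof}
Write a standard Gaussian vector as $\gv=R\av$, where $R$ is independent
of $\av$ and $\EE R^2=1$. For $\|Y\|_F\le1$, the matrix
$Y_0:=Y-(\tr Y/n)\Id_n$ has trace zero and $\|Y_0\|_F\le1$. Moreover,
\[
 \av^\tp Y\av-\tr Y=\av^\tp Y_0\av=\EE[\gv^\tp Y_0\gv\mid\av].
\]
Jensen's inequality and Theorem~\ref{thm:psi}, applied to $\gv$, give
$\|\cA_i\|_{\psi_1}\le C$. Now use Corollary~\ref{cor:rip} with
$\psi=C/n$ and $r=\rho^2n^2$, recalling from Example~\ref{ex:sphere}
that $\delta_1=0$.
\end{proof}

\begin{remark}
The extension noted in \cite[Remark~1]{FJ} also follows. Let $\av$ be
centered and isotropic with $\|\av\|_2^2=n$. Suppose that
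$\PP(|f(\av)-\EE f(\av)|\ge t)\le2e^{-t^2/K^2}$ for all $t>0$ and all
convex $1$-Lipschitz functions $f$. Adamczak's version of the
Hanson-Wright inequality \cite{Ada} gives
$\|\av^\tp Y\av-\tr Y\|_{\psi_1}\le CK^2\|Y\|_F$. By
Corollary~\ref{cor:rip}, Theorem~\ref{thm:sphere} holds for such columns
with $\rho=\min(1,c\varepsilon/K^2)$.
\end{remark}

\end{document}
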